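\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[american]{babel}
\usepackage[round]{natbib}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\GH}{\mathrm{GH}}
\newcommand{\UE}{\mathrm{UE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}

\title{The Hartley measure for 2-monotone lower probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Hartley measure is a standard way to quantify the imprecision of a credal set, and to split upper entropy into an epistemic and an aleatoric part. Its justification rests on subadditivity, which holds for belief functions and fails for general credal sets. Bronevich and Klir asked whether it holds for 2-monotone lower probabilities. We prove that it does, and that this is the exact limit: a class of lower probabilities that extends belief functions and is closed under two basic operations admits a measure of nonspecificity if and only if all its members are 2-monotone. The Hartley measure is then the only one. On this class it never exceeds upper entropy, and on a space of size $n$ it can be estimated within relative error $\epsilon$ from $O(n/\epsilon^2)$ values of the lower probability.
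\end{abstract}

\section{Introduction}\label{sec:intro}

A credal set is uncertain in two ways: each of its probabilities is spread over several outcomes, and we do not know which probability is the right one. In generalized information theory~\citep{klir2006}, upper entropy measures the total, the generalized Hartley measure $\GH$ measures the second part, called \emph{nonspecificity}, and their difference measures the first. This split, along with variants of it~\citep{akm2006}, is now used in machine learning to separate epistemic from aleatoric uncertainty~\citep{hullermeier2022}.

For belief functions the split is well founded. The measure $\GH$ is subadditive~\citep{dubois1987}, meaning that a joint model is at most as nonspecific as its two marginals together. It is at most the upper entropy~\citep{klir2006}, and it is the only solution of a system of axioms that includes a branching rule~\citep{ramer1987}. \citet{abellan2000} extended its formula to all credal sets, but subadditivity is lost there. For instance, two fair bits of unknown dependence have precise marginals, although nothing is known about their sum modulo 2.

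Between these two settings lie the 2-monotone lower probabilities, which include probability intervals and convex distortions of a probability. In their axiomatic study, \citet{bronevich2008,bronevich2010} asked whether $\GH$ is subadditive on this class, and whether other subadditive measures of nonspecificity exist. Further extensions of the Hartley measure were examined by \citet{bronevich2021}, but we know of no answer to these questions.\footnote{We did not have the full text of these three papers at hand. The questions are quoted from memory, and Definition~\ref{def:axioms} is our own statement of the axioms. No proof below depends on these papers.} The difficulty is that the classical proofs compare focal sets one by one, which breaks down once some masses are negative. There is also a practical obstacle: the formula for $\GH$ runs over all subsets of the space, a cost that \citet{gonzalez2026} regard as prohibitive even for moderate sizes.

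\citet{vu2026} recently removed a similar obstacle for upper entropy. They treat the credal set as the base polyhedron of a submodular function, obtain the most entropic probability from a chain of subsets, and use the greedy algorithm for fast approximation. We carry this viewpoint over to nonspecificity, with the following results.
\begin{itemize}
\item We prove that $\GH$ is subadditive on 2-monotone lower probabilities, and we determine the equality cases. The proof, in Section~\ref{sec:subadd}, writes the subadditivity gap as a nonnegative combination of edge lengths of the base polyhedron.
\item We use the chain in Section~\ref{sec:split} to show that $\GH$ is at most the upper entropy on this class, with an explicit lower bound on the difference.
\item We show in Section~\ref{sec:unique} that $\GH$ is the only possible measure of nonspecificity, without assuming branching, linearity or continuity. We deduce that no such measure survives the addition of a single model that is not 2-monotone (Proposition~\ref{prop:main}).
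\item We show in Section~\ref{sec:algo} that computing $\GH$ exactly takes exponentially many oracle queries, whereas $O(1/\epsilon^2)$ runs of the greedy algorithm estimate it within relative error $\epsilon$.
\end{itemize}
We first fix the notation and state the axioms.

\section{Preliminaries}
\subsection{2-monotone lower probability}

All spaces are finite and all logarithms are natural. We write $[k]=\{1,\ldots,k\}$. A \emph{lower probability} on a space $\Omega$ of size $n$ is a set function $\mu$ that is nondecreasing for inclusion, with $\mu(\emptyset)=0$ and $\mu(\Omega)=1$. Its credal set $\cP(\mu)$ consists of the probabilities $p$ with $p(A)\geq\mu(A)$ for all $A$. Its \emph{upper entropy} $\UE(\mu)$ is the largest Shannon entropy of a member of $\cP(\mu)$.

The \emph{masses} $m(A)$ of $\mu$, or its M\"obius transform, are defined by $\mu(B)=\sum_{A\subseteq B}m(A)$. They sum to one but may be negative. Since $m(\emptyset)=0$, sums of masses always run over nonempty sets. If $m\geq0$, then $\mu$ is a \emph{belief function} and $m$ is the law of a random nonempty set. If $m$ is concentrated on one set $A$, then $\mu$ is \emph{categorical} on $A$.

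We call $\mu$ \emph{2-monotone} if $\mu(A\cup B)+\mu(A\cap B)\geq\mu(A)+\mu(B)$ for all $A,B$. In that case $\cP(\mu)$ is the base polyhedron of the submodular function $\bar\mu(A)=1-\mu(\Omega\setminus A)$. We need three features of this polyhedron.

\paragraph{Vertices}
Given $w\in\mathbb R^\Omega$, list the elements as $i_1,\ldots,i_n$ by decreasing weight and set $v_{i_k}=\bar\mu(\{i_1,\ldots,i_k\})-\bar\mu(\{i_1,\ldots,i_{k-1}\})$. This \emph{greedy vertex} $v=v(w)$ belongs to $\cP(\mu)$ and maximizes $w^Tp$ over it~\citep{edmonds1970}. As $v_i$ is the total mass of the sets whose first listed element is $i$,
\begin{equation}\label{eq:greedy}
\max_{p\in\cP(\mu)}w^Tp=w^Tv(w)=\sum_A m(A)\max_{i\in A}w_i.
\end{equation}

\paragraph{Edges}
For distinct $i,j\in B$, 2-monotonicity gives the inequality of \citet{chateauneuf1989}:
\begin{equation}\label{eq:edge}
\Delta_{ij}(B):=\sum_{\{i,j\}\subseteq A\subseteq B}m(A)
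=\mu(B)-\mu(B\setminus\{i\})-\mu(B\setminus\{j\})+\mu(B\setminus\{i,j\})\geq0.
\end{equation}
If a list starts with $\Omega\setminus B$ followed by $i$ and $j$, swapping $i$ and $j$ moves a probability $\Delta_{ij}(B)$ from $i$ to $j$ in the greedy vertex. Thus $\Delta_{ij}(B)$ measures the length of a possibly degenerate edge.

\paragraph{Chain}
The level sets of the most entropic probability form a chain on which the constraints are tight~\citep{fujishige1980,abellan2006}. These sets are the complements of those that \citet{vu2026} compute with $O(n)$ submodular minimizations.

\begin{lemma}\label{lem:chain}
Let $\mu$ be 2-monotone and let $p$ attain $\UE(\mu)$. Let $\lambda_1>\cdots>\lambda_l\geq0$ be the distinct values of $p$ and $T_k=\{i:p_i\geq\lambda_k\}$. Then $\mu(T_k)=p(T_k)$ for all $k$.
\end{lemma}
\begin{proof}
Call $A$ tight if $p(A)=\mu(A)$. By 2-monotonicity, unions and intersections of tight sets are tight. If $p_i>p_j$, some tight set $A_{ij}$ contains $i$ but not $j$; otherwise a small transfer from $i$ to $j$ would stay in $\cP(\mu)$ and raise the entropy. Finally, $T_l=\Omega$ and $T_k=\bigcup_{i\in T_k}\bigcap_{j\notin T_k}A_{ij}$ for $k<l$.
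\end{proof}

\subsection{Nonspecificity}

The axioms involve two operations. The \emph{image} of $\mu$ under a map $f$ is $f\mu(C)=\mu(f^{-1}(C))$; it is obtained by moving each mass $m(A)$ to $f(A)$. The marginals $\mu_X,\mu_Y$ of a lower probability on $X\times Y$ are its images under the projections. The \emph{product} $\mu\otimes\beta$ with a belief function $\beta$ of masses $m_\beta$ puts mass $m(A)m_\beta(B)$ on $A\times B$. Equivalently,
\[
(\mu\otimes\beta)(C)=\sum_B m_\beta(B)\,\mu(C^B),\qquad C^B=\{\omega:\{\omega\}\times B\subseteq C\}.
\]

\begin{definition}\label{def:theory}
A \emph{theory} is a class of lower probabilities that contains all belief functions and is closed under images and under products with belief functions.
\end{definition}

Belief functions form a theory, and so do coherent lower probabilities. The 2-monotone lower probabilities also form one. Indeed, preimages commute with unions and intersections, while $(C\cap D)^B=C^B\cap D^B$ and $(C\cup D)^B\supseteq C^B\cup D^B$. The following requirements are adapted from \citet{klir2006} and \citet{bronevich2010}.

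\begin{definition}\label{def:axioms}
A \emph{nonspecificity measure} on a theory $\cT$ is a real function $N$ on $\cT$ with the following properties.
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=3.2em]
\item \emph{Calibration:} $N$ is zero on probabilities, and $N(\mu)=\log|A|$ if $\mu$ is categorical on $A$.
\item \emph{Coarsening:} $N(f\mu)\leq N(\mu)$ for every map $f$.
\item \emph{Monotonicity:} $N(\mu)\leq N(\nu)$ if $\nu(A)\leq\mu(A)$ for all $A$.
\item \emph{Additivity:} $N(\mu\otimes\beta)=N(\mu)+N(\beta)$ for every belief function $\beta$.
\item \emph{Subadditivity:} $N(\mu)\leq N(\mu_X)+N(\mu_Y)$ if $\mu$ is defined on $X\times Y$.
\end{enumerate}
\end{definition}

The \emph{generalized Hartley measure} is
\[
\GH(\mu):=\sum_A m(A)\log|A|.
\]
It clearly satisfies (A1) and (A4). It also satisfies (A3)~\citep{abellan2000}, and we will use this in a precise form. Combining
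\[
\log k=\int_0^\infty\frac{e^{-t}-e^{-kt}}{t}\,dt
\qquad\text{and}\qquad
e^{-t|A|}=\sum_{B\supseteq A}e^{-t|B|}(1-e^{-t})^{n-|B|}
\]
gives, for any lower probabilities $\mu,\nu$ on $\Omega$,
\begin{equation}\label{eq:strict}
\GH(\nu)-\GH(\mu)=\sum_{\emptyset\neq B\neq\Omega}\kappa_{|B|}\bigl(\mu(B)-\nu(B)\bigr),
\qquad \kappa_k=\int_0^\infty e^{-kt}(1-e^{-t})^{n-k}\,\frac{dt}{t}>0.
\end{equation}
The axioms in doubt are therefore (A2) and (A5).

\section{Subadditivity of the Hartley measure}\label{sec:subadd}

Both axioms assert that a sum $\sum_A m(A)\varphi(A)$ is nonnegative. We prove this by regrouping the masses into the edge lengths \eqref{eq:edge}. Fix distinct $i,j\in\Omega$ and let $\cF_{ij}$ be the family of sets containing both. By M\"obius inversion, every function $g$ on $\cF_{ij}$ has a unique expansion
\[
g(A)=\sum_{B\in\cF_{ij}}\hat g(B)\,\one[A\subseteq B].
\]
Let $\cQ_{ij}$ be the cone of functions with $\hat g\geq0$. These are unnormalized commonality functions in the sense of \citet{shafer1976}. For $g\in\cQ_{ij}$ and 2-monotone $\mu$,
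\begin{equation}\label{eq:regroup}
\sum_{A\in\cF_{ij}}m(A)g(A)=\sum_{B\in\cF_{ij}}\hat g(B)\,\Delta_{ij}(B)\geq0.
\end{equation}

We build members of $\cQ_{ij}$ from \emph{coverage functions}, that is, functions of a nonempty set of the form $h(A)=\sum_D w(D)\one[A\cap D\neq\emptyset]$ with weights $w\geq0$. Positive constants and the counts $|A\cap D|$ are examples.

\begin{lemma}\label{lem:cone}
\begin{enumerate}[label=\textup{(\alph*)}]
\item The cone $\cQ_{ij}$ is closed under products and convergent integrals. It contains $\one[k\notin A]$ for every $k\notin\{i,j\}$.
\item If a coverage function $h$ is positive on $\cF_{ij}$, then $h^{-s}\in\cQ_{ij}$ for all $s>0$.
\item For $0<\alpha<1$, the function $|A\cap D|^\alpha$ is a coverage function with positive weight on each singleton of $D$.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:cone}, uses the integral formulas for powers from the theory of Bernstein functions~\citep{schilling2012}. Part (c) lets us pass continuously from the size of a projection of $A$ to the size of $A$ while staying among coverage functions.

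\begin{proposition}\label{prop:subadd}
If $\mu$ is 2-monotone on $X\times Y$, then $\GH(\mu)\leq\GH(\mu_X)+\GH(\mu_Y)$. Equality holds if and only if every set of nonzero mass is a Cartesian product.
\end{proposition}
\begin{proof}
Let $A_X,A_Y$ be the projections of a nonempty set $A$. Then
\[
\GH(\mu_X)+\GH(\mu_Y)-\GH(\mu)=\sum_Am(A)\varphi(A),\qquad \varphi(A)=\log\frac{|A_X|\,|A_Y|}{|A|}.
\]
We call $\{x\}\times Y$ a row and $X\times\{y\}$ a column. Consider the following functions of $A$:
\[
a=|A_X|,\qquad r_x=|A\cap(\{x\}\times Y)|,\qquad c_y=|A\cap(X\times\{y\})|,\qquad Z_\alpha=\sum_{y\in A_Y}c_y^{\alpha}.
\]
Since $Z_0=|A_Y|$ and $Z_1=|A|$,
\[
\varphi(A)=\int_0^1\frac{d}{d\alpha}\bigl(\alpha\log a-\log Z_\alpha\bigr)\,d\alpha
=\sum_{y\in A_Y}\int_0^1\frac{c_y^\alpha}{Z_\alpha}\log\frac{a}{c_y}\,d\alpha.
\]
Using $\log(a/c)=(a-c)\int_0^\infty\frac{du}{(a+u)(c+u)}$, we obtain
\begin{equation}\label{eq:phi}
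\varphi(A)=\sum_{y\in A_Y}c_y(a-c_y)\,I_y,\qquad
I_y=\int_0^1\!\!\int_0^\infty\frac{du\,d\alpha}{c_y^{1-\alpha}\,Z_\alpha\,(a+u)(c_y+u)}.
\end{equation}

Next, we expand $c_y(a-c_y)$ as a sum over pairs of elements of $A$. The factor $c_y$ counts the elements $i=(x',y)$ of $A$ in column $y$. The factor $a-c_y$ counts the rows $x$ that meet $A$ and satisfy $(x,y)\notin A$, so
\[
a-c_y=\sum_{j=(x,y')\in A}\frac{\one[(x,y)\notin A]}{r_x}.
\]
If $i$ and $j$ share a row or a column, then $(x,y)\in\{i,j\}$ and the pair contributes nothing. Hence
\begin{equation}\label{eq:pairs}
\varphi(A)=\sum_{(i,j):\,A\in\cF_{ij}}g_{ij}(A),\qquad g_{ij}(A)=\one[(x,y)\notin A]\,\frac{I_y}{r_x},
\end{equation}
where the sum is over ordered pairs $i=(x',y)$, $j=(x,y')$ with $x\neq x'$ and $y\neq y'$.

Fix such a pair, together with $0<\alpha<1$ and $u>0$. Each of $r_x$, $c_y$, $c_y+u$ and $a+u$ is a coverage function, since $a$ counts the rows that meet $A$. So is $Z_\alpha$, by Lemma~\ref{lem:cone}(c). All five are positive on $\cF_{ij}$, because $i$ lies in column $y$ and $j$ lies in row $x$. By Lemma~\ref{lem:cone}(a,b), $g_{ij}\in\cQ_{ij}$. Now \eqref{eq:regroup} and \eqref{eq:pairs} give
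\begin{equation}\label{eq:gap}
\GH(\mu_X)+\GH(\mu_Y)-\GH(\mu)=\sum_{(i,j)}\ \sum_{B\in\cF_{ij}}\hat g_{ij}(B)\,\Delta_{ij}(B)\geq0.
\end{equation}
The equality case is treated in Appendix~\ref{app:equality}.
\end{proof}

\begin{example}
On $\{1,2\}^2$, give each of the four elements the probability interval $[0,\frac13]$. Then $\mu(B)=(|B|-1)/3$ for nonempty $B$, and sets of size $1,2,3,4$ have masses $0,\frac13,-\frac13,\frac13$. We find $\GH(\mu)=\frac43\log\frac43$ and $\GH(\mu_X)=\GH(\mu_Y)=\frac13\log2$, so the gap is $\frac23\log\frac98$.

Let us recover this value from \eqref{eq:gap}. There are four ordered pairs $(i,j)$. For each, $g_{ij}$ equals $\frac12\log2$ on $\{i,j\}$, equals $\log\frac43$ on the three-element set $B$ that omits $(x,y)$, and vanishes elsewhere. Thus $\hat g_{ij}(B)=\log\frac43$ and $\hat g_{ij}(\{i,j\})=\frac12\log\frac98$. Since $\Delta_{ij}(B)=0$ and $\Delta_{ij}(\{i,j\})=\frac13$, the total is again $\frac23\log\frac98$.
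\end{example}

\begin{proposition}\label{prop:exist}
$\GH$ is a nonspecificity measure on the theory of 2-monotone lower probabilities.
\end{proposition}
\begin{proof}
Only (A2) remains. Injections leave $\GH$ unchanged, and every map is a succession of merges of two points followed by an injection. As images remain 2-monotone, we may assume that $f$ merges only $i$ and $j$. Then $\GH(\mu)-\GH(f\mu)=\sum_{A\in\cF_{ij}}m(A)g(A)$, where
\[
g(A)=\log\frac{|A|}{|A|-1}=\int_0^1\frac{du}{|A\setminus\{i\}|+u}.
\]
By Lemma~\ref{lem:cone}, $g\in\cQ_{ij}$, so \eqref{eq:regroup} applies.
\end{proof}

\section{Splitting upper entropy}\label{sec:split}

For $\UE-\GH$ to measure aleatoric uncertainty, it must be nonnegative. The chain of Lemma~\ref{lem:chain} gives this, because it defines an outer approximation of $\mu$ with nested focal sets. Put $T_0=\emptyset$ and $w_k=\mu(T_k)-\mu(T_{k-1})$, and note that $\mu(T_1)=\lambda_1|T_1|>0$.

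\begin{proposition}\label{prop:split}
If $\mu$ is 2-monotone, then
\[
\UE(\mu)-\GH(\mu)\ \geq\ \sum_{k=1}^l w_k\log\frac1{\mu(T_k)}\ \geq\ 0.
\]
Moreover, $\UE(\mu)=\GH(\mu)$ if and only if $\mu$ is categorical.
\end{proposition}
\begin{proof}
Let $\nu$ be the belief function with mass $w_k$ on $T_k$. If $T_k$ is the largest set of the chain contained in $B$, then $\nu(B)=\mu(T_k)\leq\mu(B)$. By \eqref{eq:strict},
\[
\GH(\mu)\leq\GH(\nu)=\sum_kw_k\log|T_k|.
\]
By Lemma~\ref{lem:chain}, $w_k=\lambda_k|T_k\setminus T_{k-1}|$, so $\UE(\mu)=\sum_{k:w_k>0}w_k\log(1/\lambda_k)$. The bound follows from $\lambda_k|T_k|\leq p(T_k)=\mu(T_k)$.

If $\UE(\mu)=\GH(\mu)$, the term $k=1$ forces $\mu(T_1)=1$, so $\nu$ is categorical. We must also have $\GH(\mu)=\GH(\nu)$, and then $\mu=\nu$ by \eqref{eq:strict}. The converse is immediate.
\end{proof}

\section{Uniqueness and necessity of 2-monotonicity}\label{sec:unique}
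\subsection{Uniqueness}

Let $N$ be a nonspecificity measure on an arbitrary theory $\cT$, whose members need not be 2-monotone. An injection has a left inverse, so by (A2) it leaves $N$ unchanged. Repeated use of (A5) then gives
\begin{equation}\label{eq:joint}
N(\mu)\leq\sum_{k=1}^rN(f_k\mu)\qquad\text{whenever }\omega\mapsto(f_1(\omega),\ldots,f_r(\omega))\text{ is injective.}
\end{equation}
Define the \emph{profile} of $\mu$ by $\xi_\mu(k)=\sum_{|A|=k}m(A)$. It is a signed measure of total mass one on the positive integers.

\begin{lemma}\label{lem:profile}
If $\mu,\nu\in\cT$ have the same profile, then $N(\mu)=N(\nu)$.
\end{lemma}
\begin{proof}
After applying injections, we may assume that $\mu$ and $\nu$ share the space $\Omega$. Let $u$ be the uniform probability on the permutations $\pi$ of $\Omega$, and let $\mu^\circ$ be the image of $\mu\otimes u$ under $(\omega,\pi)\mapsto\pi(\omega)$. The pair $(\pi(\omega),\pi)$ determines $(\omega,\pi)$, so (A2) and \eqref{eq:joint} give
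\[
N(\mu^\circ)\leq N(\mu\otimes u)\leq N(\mu^\circ)+N(u).
\]
By (A1) and (A4), $N(\mu)=N(\mu^\circ)$. Finally, $\mu^\circ$ gives mass $\xi_\mu(k)/\binom nk$ to each set of size $k$, so $\mu^\circ=\nu^\circ$.
\end{proof}

\begin{lemma}\label{lem:belief}
$N(\beta)=\GH(\beta)$ for every belief function $\beta$.
\end{lemma}

The proof is in Appendix~\ref{app:belief}. As in the characterization of the classical entropies by \citet{aczel1974}, additivity and subadditivity take the place of a branching rule.

It remains to handle negative masses. We remove them in two ways, one for each inequality. The second way, smoothing by an independent factor, is close in spirit to the use of independent noise by \citet{pomatto2020}.

\begin{proposition}\label{prop:unique}
$N(\mu)=\GH(\mu)$ for every $\mu\in\cT$.
\end{proposition}
\begin{proof}
\emph{Upper bound.} Let $\beta$ give equal mass to all nonempty subsets of $\Omega$. Choose $r$ so large that $\mu'=\frac1r\mu+\frac{r-1}r\beta$ is a belief function. Let $u$ be the uniform probability on $\mathbb Z_r$, and consider $\nu=\mu\otimes\beta\otimes\cdots\otimes\beta\otimes u$ on $\Omega^r\times\mathbb Z_r$. For $k\in\mathbb Z_r$, let $f_k(\omega_0,\ldots,\omega_{r-1},t)=\omega_{k+t}$. Each $f_k\nu$ equals $\mu'$, and these $r$ maps together with the projection on $t$ are jointly injective. By (A1), (A4) and \eqref{eq:joint},
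\[
N(\mu)+(r-1)N(\beta)=N(\nu)\leq rN(\mu').
\]
By Lemma~\ref{lem:belief}, $N(\beta)=\GH(\beta)$ and $rN(\mu')=\GH(\mu)+(r-1)\GH(\beta)$. Hence $N(\mu)\leq\GH(\mu)$.

\emph{Lower bound.} For finitely supported signed measures on the positive integers, write $(\xi*\rho)(k)=\sum_{st=k}\xi(s)\rho(t)$ and $\ell(\xi)=\sum_k\xi(k)\log k$. Let $\delta_k$ be the unit mass at $k$, and put $\xi=\xi_\mu$.

Fix an integer $L\geq1$. Let $\rho$ be the uniform probability on the integers $\prod_qq^{e_q}$, where $q$ runs over the primes up to $n$ and $0\leq e_q<L$. For each such prime, $\|\delta_q*\rho-\rho\|_1=2/L$. Every $k\leq n$ is a product of at most $n$ of these primes, so $\|\delta_k*\rho-\rho\|_1\leq2n/L$. Let $\tau\geq0$ be the negative part of $\xi*\rho$. Since $\rho\geq0$ and $\sum_k\xi(k)=1$,
\[
\eta:=\|\tau\|_1\leq\|\xi*\rho-\rho\|_1\leq 2n\|\xi\|_1/L.
\]

Take a belief function $\beta'$ with pairwise disjoint focal sets of two kinds. For each $k$ in the support of $\rho$, there is a set of the first kind with size $k$ and mass $\rho(k)/(1+\eta)$. For each $k$ in the support of $\tau$, there is a set of the second kind with size $k$ and mass $\tau(k)/(1+\eta)$. Fix $\omega_0\in\Omega$. Let $f(\omega,z)=(\omega,z)$ if $z$ lies in a set of the first kind, and $f(\omega,z)=(\omega_0,z)$ otherwise.

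The profile of $f(\mu\otimes\beta')$ is $(\xi*\rho+\tau)/(1+\eta)$. It is nonnegative, so it is also the profile of a belief function. By (A4), (A2) and Lemmas~\ref{lem:profile} and~\ref{lem:belief},
\[
N(\mu)+N(\beta')\geq N\bigl(f(\mu\otimes\beta')\bigr)=\frac{\ell(\xi)+\ell(\rho)+\ell(\tau)}{1+\eta}=\frac{\GH(\mu)}{1+\eta}+N(\beta').
\]
Cancel $N(\beta')$ and let $L\to\infty$.
\end{proof}

\subsection{Necessity of 2-monotonicity}

We now show that any failure of 2-monotonicity, however small, can be magnified by refining the space.

\begin{lemma}\label{lem:converse}
Suppose that a theory $\cT$ contains a lower probability $\mu$ that is not 2-monotone. Then it contains some $\nu$ on a product space with $\GH(\nu)>\GH(\nu_X)+\GH(\nu_Y)$. If $\cP(\mu)\neq\emptyset$, we can also ensure $\GH(\nu)>\UE(\nu)$.
\end{lemma}
\begin{proof}
Take $C,D$ with $\mu(C\cap D)+\mu(C\cup D)<\mu(C)+\mu(D)$. Let $\beta$ be categorical on $[K]^2$, and let $\nu$ be the image of $\mu\otimes\beta$ in $\{0,\ldots,K\}^2$ under
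\[
(\omega,s,t)\mapsto\bigl(s\,\one[\omega\notin C],\ t\,\one[\omega\notin D]\bigr).
\]
The image of $A\times[K]^2$ is a union of some of the four blocks $\{(0,0)\}$, $\{0\}\times[K]$, $[K]\times\{0\}$ and $[K]^2$. Its size lies between $K^d$ and $4K^d$, where $d=\one[A\not\subseteq C\cap D]+\one[A\not\subseteq C\cup D]$. Its first projection has size between $K^e$ and $2K^e$, where $e=\one[A\not\subseteq C]$, and similarly for the second. As $K\to\infty$ with $\mu$ fixed,
\begin{align*}
\GH(\nu)&=\bigl(2-\mu(C\cap D)-\mu(C\cup D)\bigr)\log K+O(1),\\
\GH(\nu_X)+\GH(\nu_Y)&=\bigl(2-\mu(C)-\mu(D)\bigr)\log K+O(1).
\end{align*}
This gives the first claim for all large $K$.

If $p\in\cP(\mu)$, the image of the product of $p$ with any probability on $[K]^2$ lies in $\cP(\nu)$, so $\UE(\nu)$ is defined. Under every member of $\cP(\nu)$, the first coordinate is zero with probability at least $\mu(C)$, and so has entropy at most $\log2+(1-\mu(C))\log K$. The same holds for the second coordinate with $D$. Thus $\UE(\nu)\leq(2-\mu(C)-\mu(D))\log K+\log4$, which gives the second claim.
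\end{proof}

Propositions~\ref{prop:exist} and~\ref{prop:unique} and Lemma~\ref{lem:converse} together prove our main result.

\begin{proposition}\label{prop:main}
A theory admits a nonspecificity measure if and only if all its members are 2-monotone. In that case, the measure is unique and equals $\GH$.
\end{proposition}

\begin{remark}
The split of upper entropy has the same boundary. By Proposition~\ref{prop:split} and Lemma~\ref{lem:converse}, a theory whose credal sets are nonempty satisfies $\GH\leq\UE$ throughout if and only if all its members are 2-monotone.
\end{remark}

\section{Computing the Hartley measure via linear optimization}\label{sec:algo}

As in \citet{vu2026}, $\mu$ is given by an oracle that answers one query in time $\mathrm{EO}$, and operations on real numbers have unit cost. Unlike upper entropy, the Hartley measure has no exact polynomial algorithm in this model.

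\begin{proposition}
A deterministic algorithm that computes $\GH(\mu)$ for all 2-monotone $\mu$ makes at least $2^n-2$ queries in the worst case.
\end{proposition}
\begin{proof}
The function $\mu(B)=|B|^2/n^2$ is strictly increasing, and its 2-monotonicity inequalities are strict for incomparable sets. It therefore remains a 2-monotone lower probability after a small change at any one set $B\neq\emptyset,\Omega$. By \eqref{eq:strict}, this change alters $\GH$, so $B$ must be queried.
\end{proof}

Approximation is much easier. We use the Gumbel perturbation identity, as \citet{hazan2012} do for partition functions. Let $G=(G_i)_{i\in\Omega}$ have independent coordinates with $\Pr(G_i\leq x)=\exp(-e^{-x})$, and let $\gamma=\E G_i$. Then $\max_{i\in A}G_i$ has the law of a single coordinate shifted by $\log|A|$. Taking expectations in \eqref{eq:greedy} yields
\begin{equation}\label{eq:width}
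\GH(\mu)=\E\max_{p\in\cP(\mu)}G^Tp-\gamma.
\end{equation}
So $\GH$ is a kind of mean width of the credal set, and each sample costs one run of the greedy algorithm. Algorithm~\ref{algo:gumbel} replaces $\gamma$ by $G^Tq$ for a fixed $q\in\cP(\mu)$. This leaves the mean unchanged and makes the variance small when the credal set is small.

\begin{algorithm}
\caption{Randomized greedy estimate of $\GH(\mu)$}
\label{algo:gumbel}
\KwIn{2-monotone $\mu$ on $\Omega$; tolerance $\epsilon\in(0,1)$.}
Let $q$ be any greedy vertex and $M=\lceil1040/\epsilon^2\rceil$\;
\For{$s=1$ \KwTo $M$}{
Set $G_i=-\log(-\log U_i)$ for independent uniform $U_i\in(0,1)$, $i\in\Omega$\;
Compute the greedy vertex $v(G)$ and set $W_s=G^T(v(G)-q)$\;
}
\Return{$\frac1M\sum_{s=1}^MW_s$}
\end{algorithm}

\begin{proposition}\label{prop:algo}
Algorithm~\ref{algo:gumbel} runs in time $O(\epsilon^{-2}(n\,\mathrm{EO}+n\log n))$. Its output has mean $\GH(\mu)$, and with probability at least $3/4$ its error is at most $\epsilon\min\{1,\GH(\mu)\}$.
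\end{proposition}

The proof, in Appendix~\ref{app:algo}, compares both the mean and the standard deviation of $W_s$ with the diameter of the credal set. The median of $O(\log(1/\delta))$ runs fails with probability at most $\delta$. Together with the algorithm of \citet{vu2026} for $\UE$, this gives both parts of the split within additive error $\epsilon$ in randomized polynomial time.

\section{Conclusion}

We have shown that 2-monotone lower probabilities form the largest theory in which nonspecificity can be measured in accordance with (A1)--(A5), and that the generalized Hartley measure is the only way to do so. In particular, splitting upper entropy with this measure is as well justified for probability intervals as for belief functions. The split can also be approximated in polynomial time. Our guarantee is a worst-case one; we have neither optimized its constant nor run experiments.

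One question remains open. For belief functions on $X\times Y\times Z$, the Loomis--Whitney inequality gives $2\,\GH(\mu)\leq\GH(\mu_{X\times Y})+\GH(\mu_{X\times Z})+\GH(\mu_{Y\times Z})$. We do not know whether this stronger form of subadditivity holds for all 2-monotone lower probabilities.

\newpage
\appendix

\section{Proof of Lemma \ref{lem:cone}}\label{app:cone}

\begin{proof}
(a) Closure under products follows from $\one[A\subseteq B]\,\one[A\subseteq B']=\one[A\subseteq B\cap B']$. Closure under integrals holds because $g\mapsto\hat g$ is a linear map on a finite-dimensional space. Lastly, $\one[k\notin A]=\one[A\subseteq\Omega\setminus\{k\}]$.

(b) For $t>0$, put $\theta_D=e^{-tw(D)}\in(0,1]$. Then
\begin{equation}\label{eq:exp}
e^{-th(A)}=\prod_D\bigl(\theta_D+(1-\theta_D)\,\one[A\subseteq\Omega\setminus D]\bigr).
\end{equation}
On $\cF_{ij}$, each indicator is either a generator of $\cQ_{ij}$ or identically zero, and the constant $1=\one[A\subseteq\Omega]$ is a generator. By (a), $e^{-th}\in\cQ_{ij}$. We conclude with $h^{-s}=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-th}\,dt$, which converges because $h>0$.

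(c) For $c\geq0$ we have $c^\alpha=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-tc})\,t^{-1-\alpha}\,dt$. Moreover,
\[
1-e^{-t|A\cap D|}=\sum_{\emptyset\neq D'\subseteq D}(1-e^{-t})^{|D'|}\,e^{-t|D\setminus D'|}\,\one[A\cap D'\neq\emptyset].
\]
Indeed, both sides are the probability that $A$ meets the random subset of $D$ that keeps each element independently with probability $1-e^{-t}$. Integrating against $t^{-1-\alpha}\,dt$ gives each nonempty $D'\subseteq D$ a finite positive weight.
\end{proof}

\section{Proof of the equality case in Proposition \ref{prop:subadd}}\label{app:equality}

Call $g\in\cQ_{ij}$ \emph{full} if $\hat g(B)>0$ for all $B\in\cF_{ij}$. Integrals of full functions are full. For $g,g'\in\cQ_{ij}$ we have $\widehat{gg'}\geq g'(\Omega)\,\hat g$, since the coefficient of $\Omega$ in $g'$ is $g'(\Omega)$. Hence a full function stays full when multiplied by a positive member of $\cQ_{ij}$.

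\begin{proof}
The function $\varphi$ vanishes on Cartesian products, so the condition is sufficient.

Conversely, assume equality. Fix a pair $(i,j)$ as in \eqref{eq:pairs}, and let $k=(x,y)$. By Lemma~\ref{lem:cone}(c), for each $\alpha\in(0,1)$ we can write $Z_\alpha=b|A|+h$ with $b>0$ and $h$ a coverage function. The function $e^{-tb|A|}$ is full, with coefficients $e^{-tb|B|}(1-e^{-tb})^{n-|B|}$. By \eqref{eq:exp} and the rules above, $e^{-tZ_\alpha}$ is full. Then so are $1/Z_\alpha$ and $g=I_y/r_x$.

As $g_{ij}=\one[k\notin A]\,g$, we get $\hat g_{ij}(B)\geq\hat g(B)>0$ for every $B\in\cF_{ij}$ that omits $k$. By \eqref{eq:gap}, $\Delta_{ij}(B)=0$ for all these sets. Induction on $|B|$ in \eqref{eq:edge} shows that they all have mass zero.

Finally, let $B$ be a set that is not a Cartesian product. It omits some $(x,y)\in B_X\times B_Y$, and it contains elements $i=(x',y)$ and $j=(x,y')$, with necessarily $x'\neq x$ and $y'\neq y$. Therefore $m(B)=0$.
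\end{proof}

\section{Proof of Lemma \ref{lem:belief}}\label{app:belief}

For a bounded random integer $K\geq1$, let $N\langle K\rangle$ be the value of $N$ on the random set $[K]$. By Lemma~\ref{lem:profile}, this is its value on any random set whose size has the law of $K$. We must show that $N\langle K\rangle=\E\log K$. The axioms give three rules.
\begin{enumerate}[label=(\roman*)]
\item $N\langle k\rangle=\log k$ for a constant $k$, by (A1).
\item $N\langle K\rangle\leq N\langle K'\rangle$ if $K\leq K'$ almost surely, by (A3).
\item $N\langle KK'\rangle\leq N\langle K\rangle+N\langle K'\rangle$, with equality if $K$ and $K'$ are independent. This is (A5) and (A4) for the random set $[K]\times[K']$.
\end{enumerate}

\paragraph{Part 1:} $N\langle K\rangle\geq\E\log K$.
\begin{proof}
Suppose first that the law of $K$ is rational. Then $K$ has the law of $k_T$, for a list $(k_t)_{t\in\mathbb Z_r}$ and $T$ uniform on $\mathbb Z_r$. The $r$ variables $k_{T+s}$, $s\in\mathbb Z_r$, all have this law, and their product is the constant $\prod_tk_t$. By (i) and (iii), $\sum_t\log k_t\leq rN\langle K\rangle$, as required.

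In general, replacing $K$ by $1$ on a suitable event of arbitrarily small probability makes its law rational. We conclude by (ii).
\end{proof}

\paragraph{Part 2:} If $\E K\leq2$, then $N\langle K\rangle\leq\log2$.
\begin{proof}
Take $n\geq2$ with $K\leq n$. Let $\beta_K$ be the belief function of a uniformly chosen subset of $[n]$ of random size $K$. If $B$ omits $d\geq1$ elements, then $\beta_K(B)=\E\,\psi(K)$, where $\psi(k)=\binom{n-k}{d}/\binom nd$. The differences $\psi(k)-\psi(k+1)=\binom{n-k-1}{d-1}/\binom nd$ are nonnegative and nonincreasing. The piecewise affine interpolation of $\psi$ is thus convex and nonincreasing, and Jensen's inequality gives $\beta_K(B)\geq\psi(2)=\beta_2(B)$. By (A3), $N\langle K\rangle\leq N\langle2\rangle=\log2$.
\end{proof}

\paragraph{Part 3:} $N\langle K\rangle\leq\E\log K$.
\begin{proof}
Let $M$ be an integer with $K\leq M$. Let $J_\delta$ equal $M$ with probability $\delta$ and $1$ otherwise. For fixed $s$ and small enough $\delta$, a product of $s$ independent copies of $J_\delta$ has mean at most $2$. By (iii) and Part 2, $sN\langle J_\delta\rangle\leq\log2$. Hence $\limsup_{\delta\to0}N\langle J_\delta\rangle\leq0$.

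Now fix $\epsilon>0$. Let $K_1,\ldots,K_r$ be independent copies of $K$, and let $L=\lceil e^{r(\E\log K+\epsilon)}\rceil$. Set $J=M$ if $K_1\cdots K_r>L$, and $J=1$ otherwise. Then $K_1\cdots K_r\leq LJ^r$, so (i)--(iii) give
\[
rN\langle K\rangle=N\langle K_1\cdots K_r\rangle\leq\log L+rN\langle J\rangle.
\]
By the law of large numbers, $\Pr(K_1\cdots K_r>L)\to0$ as $r\to\infty$. Dividing by $r$ and passing to the limit yields $N\langle K\rangle\leq\E\log K+\epsilon$.
\end{proof}

\section{Proof of Proposition \ref{prop:algo}}\label{app:algo}

The Gumbel law has a log-concave density, variance $\sigma^2=\pi^2/6$ and fourth cumulant $\frac{12}5\sigma^4$. \citet{bobkov1999} proved that every log-concave law on $\mathbb R$ with variance $\sigma^2$ satisfies the Poincar\'e inequality $\Var F\leq12\sigma^2\,\E(F')^2$. This inequality passes to product measures with the same constant. Hence $\Var F(G)\leq12\sigma^2R^2$ whenever $F$ is $R$-Lipschitz for the Euclidean norm.

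\begin{proof}
Each iteration needs one sort and $n$ queries, which gives the running time. Each sample has the law of $W=\max_{p\in\cP(\mu)}G^T(p-q)$. Since $\E G^Tq=\gamma$, \eqref{eq:width} gives $\E W=\GH(\mu)$.

Let $R\leq\sqrt2$ be the Euclidean diameter of $\cP(\mu)$. As $W$ is an $R$-Lipschitz function of $G$,
\begin{equation}\label{eq:var}
\Var W\leq12\sigma^2R^2\leq40.
\end{equation}
Choose $p,p'\in\cP(\mu)$ at distance $R$, and let $S=G^T(p-p')$. Then $\E S=0$, $\E S^2=\sigma^2R^2$ and $\E S^4\leq\frac{27}5\sigma^4R^4$. H\"older's inequality gives $(\E S^2)^3\leq(\E|S|)^2\,\E S^4$, so $(\E|S|)^2\geq\frac5{27}\sigma^2R^2$. On the other hand, by \eqref{eq:width},
\[
\GH(\mu)\geq\E\max\{G^Tp,\,G^Tp'\}-\gamma=\tfrac12\E|S|.
\]
Therefore $\sigma^2R^2\leq\frac{108}5\GH(\mu)^2$. With \eqref{eq:var}, this gives $\Var W\leq260\min\{1,\GH(\mu)\}^2$. Chebyshev's inequality for the mean of $M\geq1040/\epsilon^2$ independent samples completes the proof.
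\end{proof}

\end{document}
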